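# WHEN PROJECTED HAMILTONIAN FLOW MATCHING IS EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Hamiltonian velocities $P_HJ\nabla h$ conserve energy, but Flow Matching over this class was recently shown to return zero on symmetric examples. We study when the same class and the same loss reproduce the training density path, on every compact connected regular energy shell with at least two degrees of freedom. A bridge has this property under all reweightings bounded above and below if and only if its trajectories share one drift from the closed class and differ only in how fast they run the physical dynamics. For nondegenerate deterministic bridges, independent couplings already force this form. The geodesic bridge therefore fails to reproduce its path for generic source–target pairs on every such shell. We then construct, on each shell, one randomized bridge whose population optimum is smooth and carries any smooth positive source exactly to any smooth positive target. Its kinetic energy can be made arbitrarily close to that of geodesics. On $S^3$, a closed-form deterministic bridge lowers the known endpoint total-variation error from $1/8$ to zero.

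## 1 INTRODUCTION

Flow Matching (FM) draws a curve between a source sample and a data sample, and regresses a velocity field on the derivative of that curve. We call the rule for drawing curves a *bridge*. With unrestricted velocities, the population fit solves the continuity equation of the marginals for any bridge and any data. This guarantee can be lost for the energy-conserving class $P_HJ\nabla h$, where $H$ is the prescribed energy and $h$ is learned. Anonymous (2027) gives phase-symmetric examples with optimal velocity zero, and repairs them by adding a gradient branch. We ask whether a different bridge can restore the guarantee for the original class, and which bridges do so. Throughout, the shell is compact, connected and regular, with at least two degrees of freedom.

**A minimal example.** On the unit $S^3$, let $\mu$ be normalized area and $z=q_1^2+p_1^2$. For the source $\mu$ and target $(z+1/2)\mu$, the geodesic bridge gives endpoint TV error $1/8$ (Anonymous, 2027). Regard the two endpoints as unit quaternions and compute the Euler angles of $x_1x_0^{-1}$. Run the harmonic oscillators for these three durations, inserting a fixed quarter-turn after the first and undoing it after the second. Linear Hamiltonians generate both quarter-turns. With this bridge the population optimum has endpoint error zero, for this task and for every other pair of smooth positive densities.

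**One scalar input.** Let $R=J\nabla H$ be the physical vector field. The curves in the example satisfy

$$\dot X_t=A_t(X_t)+\beta_tR(X_t),\tag{1}$$

where the drift $A_t$ is a fixed member of the class and only the scalar $\beta_t$ depends on the sample. Conditional averaging preserves this form, so the regression is well specified.

Our main results are the converse and a general construction. Theorem 1 shows that (1), with a drift in the closed class, is necessary for the fit to reproduce the marginals on an open set of sampling laws. A misspecified regression cannot be right in a stable way, even though only the divergence of its error matters. Theorem 3 shows that every shell carries a bridge of the form (1) which serves all smooth positive data at nearly geodesic cost. Neither result assumes symmetry, integrability or convexity.

**Relation to existing transport models.** The conditional regression principle is due to Lipman et al. (2023), Liu et al. (2023), and Albergo and Vanden-Eijnden (2023). Chen and Lipman (2024) extend it to manifolds. Hamiltonian generative models commonly use volume-preserving flows on an augmented space (Toth et al., 2020; Holderrieth et al., 2024; Souveton, 2026). For restricted regression, Anonymous (2027) proves that a closed linear class preserves the density response of *every teacher* exactly when it contains the gradients. That criterion does not address a class trained with a chosen bridge.

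The closest positive results concern control systems. Mei et al. (2025), Elamvazhuthi (2025), and Lee and Zimmerman (2026) average the controls of admissible trajectories. This is the easy direction of Theorem 1. In their setting the control system is given, and for general nonlinear systems the averaged feedback is only known to be measurable. Our class imposes no pointwise constraint on tangent velocities, so the control system (1) is a conclusion. We also obtain a smooth optimum on the closed time interval.

Our construction uses conjugated vector fields, as do Sussmann (1973) and Agrachev and Caponigro (2008). It conditions a reference process on its endpoints, as in Schrödinger bridges (Léonard, 2014).

**Consequences for learning.** The geodesic bridge is generically inexact on every shell (Corollary 2). Yet the class can generate an open dense set of smooth positive density paths (Theorem 5). Thus missing capacity is exceptional, while regression error is typical unless the bridge has the form (1). With a bridge from Theorem 3, only one scalar function depends on the data.

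## 2 EXACT BRIDGES ON COMPACT ENERGY SHELLS

### 2.1 A CLASSIFICATION OF EXACT BRIDGES

Let $H$ be smooth on $\mathbb R^{2n}$, $n\ge2$, and let $M$ be a compact connected component of a regular level $\{H=E\}$. Write $\mu$ for normalized area, $d$ for geodesic distance, $P_H$ for orthogonal projection onto $TM$, and $J(q,p)=(p,-q)$. Densities are relative to $\mu$ or $\mu\otimes\mu$.

Let $\xi=\{\nabla H,R\}^\perp$. This $J$-invariant subbundle satisfies $TM=\xi\oplus\mathbb RR$. Let $P_\xi$ be its projector and $\nabla_\xi=P_\xi\nabla$. Decomposing $\nabla h$ along $\xi$, $\nabla H$ and $R$ gives

$$P_HJ\nabla h=J\nabla_\xi f+bR,\qquad f=h|_M,\quad b=\frac{\nabla h\cdot\nabla H}{\|\nabla H\|^2}.\tag{2}$$

Every pair $f,b\in C^\infty(M)$ occurs: extend both constantly along normals and take $h=f+(H-E)b$. Let $\mathcal V_H$ be the $L^2$ closure of these fields. It contains $bR$ for every $b\in L^2$.

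A *bridge* is a random $C^1$ curve $(X_t)_{t\in[0,1]}$ in $M$, defined on a standard probability space $(\Omega,\mathbb P)$, with three properties:

- its label $V_t=\dot X_t$ is uniformly bounded;
- $(X_0,X_1)$ has law $\mu\otimes\mu$;
- each $X_t$ has a density bounded above and below by positive constants.

A bridge is *deterministic* if $\Omega=M\times M$, with coordinates $X_0,X_1$. It is *nondegenerate* if $(X_0,X_t)$ and $(X_1,X_t)$ have bounded densities for almost every $t$.

Data enter through a *weight*, a function $w$ on $\Omega$ bounded above and below by positive constants. Training samples follow $\mathbb P_w\propto w\mathbb P$. The weight $w=\pi(X_0,X_1)$ is ordinary conditional FM: draw endpoints from the coupling density $\pi$, then draw the curve given its endpoints. For a deterministic bridge, every normalized weight is a coupling density.

Let $\rho_t$ be the density of $X_t$ under $\mathbb P_w$. The population fit is

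$$v_t=\operatorname*{arg\,min}_{v\in\mathcal V_H}\mathbb E_w\|v(X_t)-V_t\|^2 .$$

The bridge is *exact at $w$* if, for almost every $t$,

$$\mathbb E_w\big[(V_t-v_t(X_t))\cdot\nabla_M\psi(X_t)\big]=0\qquad\text{for all }\psi\in C^\infty(M).\tag{3}$$

This is the weak form of $\partial_t\rho_t+\operatorname{div}_M(\rho_tv_t)=0$. It does not require the fit to equal the teacher $u_t(x)=\mathbb E_w[V_t\mid X_t=x]$.

**Theorem 1 (Classification).** *For any bridge on $M$, the following are equivalent.*

*(a) It is exact at every weight.*

*(b) It is exact on a nonempty $L^\infty$-open set of weights.*

*(c) For almost every $t$, there are a field $A_t\in\mathcal V_H$ and a random scalar $\beta_t$ such that (1) holds almost surely.*

*For a deterministic nondegenerate bridge, they are also equivalent to:*

*(d) It is exact at the independent coupling $\rho_0\otimes\rho_1$ for all $(\rho_0,\rho_1)$ in a nonempty $C^\infty$-open set of pairs of smooth positive densities.*

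*If (c) fails, exactness fails on an open dense set of weights. For a deterministic nondegenerate bridge, it then also fails on an open dense set of pairs $(\rho_0,\rho_1)$.*

Differentiating (3) in the weight shows that the label residual is *pointwise* orthogonal to the regression residual of every gradient. We test this with rapidly oscillating plane waves. The class fits their $R$-component and asymptotically none of their $\xi$-component. The label residual must therefore be parallel to $R$. Under (d), a mixed derivative in the source and target gives the same conclusion. The proof is in Appendix A.

**Corollary 2 (Generic failure of geodesics).** *On every $M$ as above, the minimizing-geodesic bridge with independent endpoints is inexact for an open dense set of smooth positive source–target pairs.*

### 2.2 ONE BRIDGE FOR EVERY SMOOTH POSITIVE SOURCE AND TARGET

Call a bridge *universal* if it satisfies (1) and the following holds for every smooth positive coupling density $\pi$. The marginal path $\rho_t$ is smooth and positive. The loss

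$$\mathcal L(h)=\int_0^1\mathbb E_\pi\|P_HJ\nabla h_t(X_t)-V_t\|^2\,dt$$

attains its minimum over potentials smooth in $(t,x)$. The minimizing velocity is unique, equals $u_t$, and its flow carries $\rho_0$ to $\rho_t$ for every $t\in[0,1]$.

**Theorem 3 (Universal bridges at nearly geodesic cost).** *For every $M$ as above and every $\epsilon>0$, there is a universal bridge, randomized by a finite-dimensional variable, such that*

$$\mathbb E\Big[\int_0^1\|V_t\|^2dt\;\Big|\;X_0=x_0,\ X_1=x_1\Big]\le d(x_0,x_1)^2+\epsilon\tag{4}$$

*for all $x_0,x_1\in M$. An optimal potential has the form $h_t=k_t+(H-E)b_t$, where $k_t$ does not depend on $\pi$.*

Short bursts of physical motion, separated by fixed quadratic Hamiltonians, steer a point to any nearby point. We use them to reach one of finitely many near-geodesic curves, all of which follow one drift. A second set of bursts reaches the prescribed endpoint. Randomizing the durations makes the marginals smooth and positive. Appendix B gives the proof, which also covers additional conserved quantities.

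By Jensen's inequality, the learned flow has kinetic energy at most $\mathbb E_\pi d(X_0,X_1)^2+\epsilon$. For a nearly optimal coupling, this is nearly the squared Wasserstein distance.

### 2.3 A CLOSED-FORM BRIDGE WITH ENDPOINT TV ERROR ZERO

Take $H=\|x\|^2/2$ and $M=S^{2n-1}$, so the physical flow is $e^{\theta J}$. On $S^3$, write

$$x=(q_1-p_1\mathbf i)+(q_2-p_2\mathbf i)\mathbf j .$$

Then $J$ is left multiplication by $\mathbf i$. Given the endpoints, read bounded angles from

$$x_1x_0^{-1}=\cos\theta_2\,e^{(\theta_3+\theta_1)\mathbf i}+\sin\theta_2\,e^{(\theta_3-\theta_1)\mathbf i}\,\mathbf j.\tag{5}$$

Let $O$ be the time-one map of the projected linear Hamiltonian

$$k_s(x)=\tfrac{3\pi}{2}\Big(\mathbf j\cos\tfrac{5\pi s}{2}+\mathbf i\sin\tfrac{5\pi s}{2}\Big)\cdot Jx .\tag{6}$$

The bridge runs through the five flows

$$e^{\theta_1J},\quad O,\quad e^{\theta_2J},\quad O^{-1},\quad e^{\theta_3J}\tag{7}$$

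in this order. Each uses a fixed smooth time change that is constant near the ends of its stage.

**Theorem 4 (Round shells).** *The deterministic bridge (7) is universal on $S^3$. For each $n\ge2$, the sphere $S^{2n-1}$ has a universal bridge with $O(n^2)$ closed-form stages, randomized when $n\ge3$, whose drift comes from linear Hamiltonians.*

The map $O$ is the quarter-turn taking $\mathbf j$ to $\mathbf i$. It arises as the Thomas–Wigner rotation of a loop of boosts. The middle three stages then multiply by $e^{\theta_2\mathbf j}$, and (5) is the Euler decomposition. The proof is in Appendix C. We do not claim (4) for these bridges.

**Two oscillators.** The coupling $\pi(x_0,x_1)=z(x_1)+1/2$ is smooth and positive. The population-optimal flow therefore ends exactly at $(z+1/2)\mu$. The source, target, independent coupling, class and loss are those for which geodesics give error $1/8$. The intermediate densities are different, so the prescribed-path obstruction of Anonymous (2027) does not apply.

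### 2.4 APPROXIMATE FITS

For a universal bridge, a smooth field $v$ in the class has excess risk $\Delta=\int_0^1\int\rho_t\|v_t-u_t\|^2d\mu\,dt$. Suppose each $v_t$ is $L$-Lipschitz in the ambient distance. Start the flows of $v$ and $u$ from the same source sample. Grönwall's inequality, as in Albergo and Vanden-Eijnden (2023), bounds the ambient Wasserstein error of the generated density $\widehat\rho_1$ by

$$W_2(\widehat\rho_1,\rho_1)\le e^{L}\sqrt\Delta .$$

At a fixed Lipschitz bound, the endpoint error thus vanishes with the excess risk.

## 3 WHICH DENSITY PATHS CAN THE CLASS GENERATE?

Theorem 1 concerns the field that regression selects. We now consider whether any field in the class generates a prescribed path.

**Theorem 5 (Generic paths are realizable).** *Let $(\rho_t)_{t\in[0,1]}$ be a smooth positive density path on $M$. For Lebesgue-almost every sufficiently small polynomial $p$ on $\mathbb R^{2n}$ of degree at most $4n-2$, the path*

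$$\frac{\rho_t+p}{1+\int p\,d\mu}$$

*is generated by a smooth field $P_HJ\nabla h_t$. So is every smooth density path sufficiently close to it in $C^{4n-2}$. In particular, the realizable paths contain an open dense set.*

At a given density, the class has the same responses as a control system with two inputs. One input is $R$, and the other depends on the density. For generic densities their brackets span $TM$. Appendix D gives the proof. On $S^3$, an arbitrarily small time-independent polynomial of degree at most six makes the unrealizable path $1+t(z-1/2)$ realizable.

## 4 DISCUSSION AND CONCLUSION

On the shells considered here, projected Hamiltonian FM is stably exact precisely for bridges with one scalar input along the physical flow. Such bridges exist and handle all smooth positive data, so no gradient branch is needed at the population level.

The classification concerns the whole marginal path. It does not exclude errors that cancel at the endpoint. For randomized bridges, the weights in (a) and (b) may depend on the auxiliary noise, and (d) varies both source and target. We do not classify bridges that work for only one source. The construction on a general shell requires integrating flows and can use exponentially many curves in the dimension. We give closed forms only on spheres, and make no claim about finite-network training.

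## APPENDIX GUIDE

Appendix A proves the classification and the geodesic corollary. Appendix B constructs universal bridges. Appendix C treats spheres, and Appendix D proves generic realizability.

Vector fields act on functions as derivations, $e^{sZ}$ is the flow of $Z$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. We use one standard fact repeatedly. A submersion pushes a smooth, compactly supported, nonnegative density forward to a smooth density. The result is positive exactly on the image of the set where the original density is positive.

## A PROOF OF THE CLASSIFICATION

### A.1 A POINCARÉ INEQUALITY ALONG $\xi$

**Lemma 6 (Small random compositions).** *Let smooth fields $Y_1,\dots,Y_m$ span every $T_xM$, and put $\Gamma_\theta=e^{\theta_mY_m}\circ\cdots\circ e^{\theta_1Y_1}$. For all small $\delta>0$, each map $\theta\mapsto\Gamma_\theta x$ is a submersion on $\Theta=(-\delta,\delta)^m$. Let $0\le\chi\in C_c^\infty(\Theta)$ with $\chi(0)>0$. The image of $\chi\,d\theta\,d\mu$ under $(x,\theta)\mapsto(x,\Gamma_\theta x)$ has a smooth density, with a positive lower bound on $\{d(x,y)<\eta\}$ for some $\eta>0$.*

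*Proof.* The derivative at $\theta=0$ has columns $Y_j(x)$. By compactness it remains surjective for small $\theta$, uniformly in $x$. Hence $(x,\theta)\mapsto(x,\Gamma_\theta x)$ is a submersion. The image density is smooth and positive on the compact diagonal. ∎

**Lemma 7.** *There is a constant $C$ such that $\|f-\int f\,d\mu\|_2\le C\|\nabla_\xi f\|_2$ for all $f\in C^\infty(M)$.*

The bundle $\xi$ need not be bracket generating. We use instead the global minimality of compact real hypersurfaces (Jöricke, 1995; see Merker and Porten, 2007), and include its short proof.

*Proof.* Let $\mathcal G$ be the group generated by flows of smooth sections of $\xi$. Let $S_x\supseteq\xi_x$ be the span of the vectors $(g_*Z)(x)$, with $g\in\mathcal G$ and $Z$ a section of $\xi$. Since $dg(S_x)=S_{g(x)}$, the closed set $F=\{x:S_x=\xi_x\}$ is $\mathcal G$-invariant. Differentiating $(e^{-sZ})_*Z'$ at $s=0$ shows that brackets of sections of $\xi$ lie in $\xi$ at points of $F$.

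Suppose $F$ is nonempty, and let $x$ maximize $\ell=\|x\|^2/2$ on $F$. Invariance gives $Z\ell(x)=0$ and $Z^2\ell(x)\le0$ for every section $Z$. In particular, $x\perp\xi_x$. With $\partial$ denoting the ambient derivative, $\partial_ZZ+\partial_{JZ}(JZ)=-J[Z,JZ]$. Therefore, at $x$,

$$0\ge Z^2\ell+(JZ)^2\ell=2\|Z\|^2-x\cdot J[Z,JZ]=2\|Z\|^2.$$

This is impossible because $\xi_x\neq0$. Thus $S_x=T_xM$ everywhere.

By compactness, finitely many fields $Y_j=(g_j)_*Z_j$ span $TM$. Apply Lemma 6. Since $e^{sY_j}=g_je^{sZ_j}g_j^{-1}$, the map $\Gamma_\theta$ is a composition of flows of fixed sections of $\xi$ for bounded times. These flows have bounded Jacobians and inverse Jacobians. Integration along them gives $\|f\circ\Gamma_\theta-f\|_2\le C\|\nabla_\xi f\|_2$. Squaring and averaging against $\chi$ yields

$$\iint_{d(x,y)<\eta}|f(x)-f(y)|^2\,d\mu\,d\mu\le C\|\nabla_\xi f\|_2^2 .$$

Cover $M$ by finitely many open balls of radius $\eta/2$. On each ball, $f$ is within $C\|\nabla_\xi f\|_2$ of its mean in $L^2$. The means on overlapping balls then differ by at most a constant times $\|\nabla_\xi f\|_2$. Connectedness finishes the proof. ∎

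### A.2 RESIDUALS OF PLANE WAVES

For $a\in C^\infty(M)$, define

$$T_af=\operatorname{div}_M(aJ\nabla_\xi f).\tag{8}$$

The endomorphism $JP_\xi$ is skew, so the second derivatives of $f$ cancel. Hence $T_a$ is a smooth vector field, supported in $\operatorname{supp}a$.

Let $\rho$ be a measurable density bounded above and below. Let $\Pi_H$ be the projection onto $\mathcal V_H$ in $L^2(\rho\mu)$, and put $r_\psi=\nabla_M\psi-\Pi_H\nabla_M\psi$. Extend these maps complex linearly.

**Lemma 8.** *For $c\in\mathbb R^{2n}$, set $\phi(x)=c\cdot x$, $\zeta=P_\xi c$ and $\psi_\lambda=e^{i\lambda\phi}/(i\lambda)$. As $\lambda\to\infty$,*

$$\|r_{\psi_\lambda}-e^{i\lambda\phi}\zeta\|_2\to0,\qquad r_{\psi_\lambda}\rightharpoonup0\ \text{ weakly in }L^2.$$

The argument is of div–curl type (Murat, 1978).

*Proof.* The $R$-component of $\nabla_M\psi_\lambda$ belongs to $\mathcal V_H$, and its $\xi$-component is $e^{i\lambda\phi}\zeta$. By (2), the first claim follows if

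$$\int\rho\,e^{i\lambda\phi}\,\zeta\cdot J\nabla_\xi f\,d\mu\to0$$

uniformly over smooth $f$ with $\int f\,d\mu=0$ and $\|\nabla_\xi f\|_2\le1$.

The field $\rho\zeta$ is an $L^2$ limit of fields $a\zeta$, with $a$ smooth and compactly supported in $\{\zeta\ne0\}$. The approximation error is uniform in $f$ and $\lambda$, so we may replace $\rho$ by such an $a$. Integration by parts gives

$$\int a\,e^{i\lambda\phi}\,\zeta\cdot J\nabla_\xi f\,d\mu=-\frac1{i\lambda}\int e^{i\lambda\phi}\,T_af\,d\mu .$$

Write $T_a=Z+Z'$ with $Z=(T_a\phi)\zeta/\|\zeta\|^2$. Then $Z$ is a smooth section of $\xi$, and $Z'\phi=0$. A second integration by parts gives

$$\int e^{i\lambda\phi}\,T_af\,d\mu=\int e^{i\lambda\phi}\big(Zf-f\operatorname{div}_MZ'\big)\,d\mu .$$

By Lemma 7, this is bounded uniformly in $f$ and $\lambda$. The first claim follows.

Wherever $\zeta\ne0$, the function $\phi$ is a local coordinate on $M$. The Riemann–Lebesgue lemma gives $e^{i\lambda\phi}\zeta\rightharpoonup0$, which proves the second claim. ∎

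### A.3 VARIATION OF THE WEIGHT

Fix a time $t$ and a weight $w$. Write $X=X_t$, $\rho=\rho_t$, $v=v_t$ and $G=V_t-v(X)$. Work in $L^2(\mathbb P_w;\mathbb R^{2n})$, with inner product $\langle\cdot,\cdot\rangle$. Let $\Pi$ project onto the closed subspace $\mathcal S=\{v'(X):v'\in\mathcal V_H\}$. Both $G$ and $r=r_\psi(X)$ are orthogonal to $\mathcal S$.

For $\|m\|_\infty<1$, write the fit at the weight $w(1+m)$ as $v(X)+D$, with $D\in\mathcal S$. The normal equation $\Pi[(1+m)(G-D)]=0$ gives

$$D=(I+\Pi m)^{-1}\Pi(mG).$$

Up to a positive normalization, the left side of (3) at this weight is $\mathcal E_\psi(m)=\langle(1+m)(G-D),\nabla_M\psi(X)\rangle$. The normal equation lets us replace $\nabla_M\psi(X)$ by $r$. Since $D\perp r$,

$$\mathcal E_\psi(m)=\langle G,r\rangle+\langle mG,r\rangle-\langle\Pi(mG),mr\rangle+O(\|m\|_\infty^3).\tag{9}$$

In particular, the left side of (3) is continuous in the weight. A countable union of null sets of times is null, so the exact weights form a closed set. The last two assertions of Theorem 1 thus follow from the equivalences.

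By Lemma 8 and Cauchy–Schwarz,

$$\lim_{\lambda\to\infty}\mathbb E_w|G\cdot r_{\psi_\lambda}(X)|=\mathbb E_w|G\cdot P_\xi(X)c|.\tag{10}$$

If this limit vanishes for all $c$ in a basis, then $P_\xi(X)G=0$ almost surely. Since $G$ is tangent, (1) then holds at time $t$ with $A_t=v$.

**(c) implies (a).** Under (1), $\beta_t$ is square integrable, and $u_t=A_t+\mathbb E_w[\beta_t\mid X_t=\cdot\,]R$ belongs to $\mathcal V_H$. Hence $v_t=u_t$, and (3) holds. Clearly (a) implies (b) and (d).

**(b) implies (c).** Take $w$ in the open set. Let $m_j$ enumerate the indicators of a countable generating algebra of $\Omega$. Outside one null set of times, $\mathcal E_\psi(sm_j)=0$ for all $\psi$, all $j$ and all small rational $s$. The linear term of (9) gives $\mathbb E_w[m_j\,G\cdot r_\psi(X)]=0$ for all $j$. So $G\cdot r_\psi(X)=0$ almost surely for each $\psi$, and the limit (10) is zero.

**(d) implies (c).** Take $w=\rho_0\otimes\rho_1$ in the open set. Let $m_0(X_0)$ and $m_1(X_1)$ range over a countable, uniformly dense family of smooth functions. Outside one null set of times, (9) vanishes for $1+m=(1+s_0m_0)(1+s_1m_1)$ and all small rational $s_0,s_1$. The coefficient of $s_0s_1$ gives

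$$\langle m_0m_1G,r\rangle=\langle\Pi(m_0G),m_1r\rangle+\langle\Pi(m_1G),m_0r\rangle.\tag{11}$$

For $i=0,1$, let $p^i_y$ be the density of $X$ given $X_i=y$, relative to $\rho\mu$. At almost every time, nondegeneracy bounds $p^i_y$ uniformly in $y$. Put

$$a^i_y(x)=p^i_y(x)\,\mathbb E_w[G\mid X_i=y,\ X=x].$$

Labels are bounded, so $\|a^i_y(x)\|\le C(1+\|v(x)\|)$. The fields

$$K_{x_0,x_1}=p^1_{x_1}\,\Pi_Ha^0_{x_0}+p^0_{x_0}\,\Pi_Ha^1_{x_1}$$

are therefore uniformly bounded in $L^2$, and do not depend on $\psi$.

We have $\mathbb E_w[m_iG\mid X=\cdot\,]=\int m_i(y)\,a^i_y\,\rho_i(y)\,d\mu(y)$. Applying $\Pi_H$ to this field and evaluating at $X$ gives $\Pi(m_iG)$. By Fubini's theorem, the right side of (11) is the integral of $m_0(x_0)m_1(x_1)\int\rho\,K_{x_0,x_1}\cdot r_\psi\,d\mu$ against $\rho_0\otimes\rho_1$.

The bridge is deterministic, so $G\cdot r_\psi(X)$ is also a function of $(x_0,x_1)$. The products $m_0m_1$ determine integrable functions on $M\times M$. Hence, for each $\psi$,

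$$G\cdot r_\psi(X)=\int\rho\,K_{X_0,X_1}\cdot r_\psi\,d\mu\qquad\text{almost surely}.$$

For $\psi=\psi_\lambda$, the right side is uniformly bounded, and it tends to zero by the weak convergence in Lemma 8. Dominated convergence makes the limit (10) zero. This proves Theorem 1. ∎

### A.4 THE GEODESIC BRIDGE

Let $U\subset TM$ be the open, relatively compact set of vectors strictly before the cut locus. The map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $U$ onto a set of full measure, with bounded Jacobian. So $(X_0,V_0)$ has a bounded density with bounded support in $TM$, and this density is bounded below near the zero section.

The geodesic flow preserves speed and Liouville measure, so $(X_t,V_t)$ has the same properties. The density of $X_t$ is therefore bounded above and below. Condition (c) fails, because it would confine $(X_t,V_t)$ to one affine line in each fiber, which is a null set.

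For $0<t<1$, the set $t\overline U$ is a compact subset of $U$. On it the exponential map is fiberwise injective, with Jacobian bounded below. Thus $(X_0,X_t)$ has a bounded density, and by time reversal so does $(X_1,X_t)$. The bridge is nondegenerate, and Theorem 1 gives Corollary 2. ∎

## B CONSTRUCTION OF UNIVERSAL BRIDGES

### B.1 SMOOTH MARGINALS FROM RANDOM FLOWS

Fix a smooth potential $k_t$ and a smooth map $\sigma:[0,1]\to\mathbb R^m$. For $\theta\in\mathbb R^m$, let $\Phi^\theta_t$ be the flow of

$$P_HJ\nabla k_t+(\theta\cdot\sigma(t))R.\tag{12}$$

**Lemma 9.** *Let $\nu$ be a finite measure on a bounded subset of $\mathbb R^m$, and let $(X_0,\theta)$ have law $a(x,\theta)\,d\mu\,d\nu$. Suppose $a$ is smooth in $x$, with each $x$-derivative of order at least zero bounded uniformly in $\theta$. Suppose also that $\min_xa(x,\theta)>0$ on a set of positive $\nu$-measure. Then $X_t=\Phi^\theta_tX_0$ has a smooth positive density path. Its teacher is*

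$$u_t=P_HJ\nabla\big(k_t+(H-E)b_t\big)$$

*for a smooth $b$. This field generates the path and is the unique FM-optimal velocity.*

*Proof.* Let $a^\theta_t$ be the density of the image of $a(\cdot,\theta)\mu$ under $\Phi^\theta_t$. Each of its $(t,x)$-derivatives is bounded uniformly in $\theta$. Hence $\rho_t=\int a^\theta_t\,d\nu$ is smooth and positive, and

$$b_t=\rho_t^{-1}\int(\theta\cdot\sigma(t))\,a^\theta_t\,d\nu$$

is smooth. The conditional mean of (12) is $P_HJ\nabla k_t+b_tR$, which has the stated form by (2).

Integrating the continuity equations of the $a^\theta_t$ gives $\partial_t\rho_t+\operatorname{div}_M(\rho_tu_t)=0$. Smooth solutions of this equation are transported by the flow of $u$. Finally, the excess loss of any field $v$ is $\int_0^1\int\rho_t\|v_t-u_t\|^2d\mu\,dt$. ∎

### B.2 PROOF OF THEOREM 3

Choose $\tau\in(0,1/4)$ so small that

$$3\tau+\frac{(l+2\tau)^2}{1-2\tau}<l^2+\frac\epsilon2\qquad\text{for }0\le l\le\operatorname{diam}M.\tag{13}$$

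**Step 1: local steering.** Let $Z_1,\dots,Z_{m-1}$ be the projected Hamiltonian fields of a basis of the polynomials of degree at most two. Fix $x\in M$ and a symmetric matrix $Q$. The field $Z(y)=P_H(y)JQ(y-x)$ lies in their span and vanishes at $x$. Therefore

$$[R,Z](x)=P_H(x)JQR(x).$$

Since $R(x)\ne0$, the vector $QR(x)$ is arbitrary. So the brackets $[Z_i,R]$ span every tangent space.

Put $Y_i=(e^{-sZ_i})_*R$ for $i<m$, and $Y_m=R$. As $s\to0$, we have $(Y_i-R)/s\to[Z_i,R]$ uniformly. Thus $Y_1,\dots,Y_m$ span $TM$ for every small $s>0$, and Lemma 6 applies. Moreover,

$$e^{\theta_iY_i}=e^{-sZ_i}\circ e^{\theta_iR}\circ e^{sZ_i}\qquad(i<m).$$

Run all these factors consecutively, using fixed smooth bumps of integral one with disjoint supports in $(0,\tau)$. This realizes $\Gamma_\theta$ as the time-$\tau$ map of a field of the form (12). Choose $s$, and then $\delta$, so small that all speeds are at most one. By Lemma 6, there is $\eta\in(0,\tau)$ such that $d(x,y)<\eta$ implies $y=\Gamma_\theta x$ for some $\theta\in\Theta$. Use the same construction on $[1-\tau,1]$, with a second parameter $\theta'\in\Theta$.

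**Step 2: one drift for finitely many curves.** Take a finite $\eta/2$-net of $M$, and join each ordered pair of its points by a minimizing geodesic. Parameterize these as smooth curves $\gamma_j:[\tau,1-\tau]\to M$, constant near both ends, with

$$\int\|\dot\gamma_j\|^2dt<\frac{d(\gamma_j(\tau),\gamma_j(1-\tau))^2}{1-2\tau}+\tau.\tag{14}$$

We can arrange that $\gamma_i(t)\ne\gamma_j(t)$ for all $t$ and all $i\ne j$. Indeed, by Lemma 6 the set of $(t,\vartheta)$ with $\Gamma_\vartheta\gamma_j(t)=\gamma_i(t)$ has codimension $\dim M\ge2$. Its projection to $\Theta$ is null. Replace the curves successively by $\Gamma_{\vartheta_j}\gamma_j$, with small $\vartheta_j$ outside these null sets. The strict inequality (14) persists. Every pair $(x_0,x_1)$ remains within $\eta$ of the two ends of some curve.

Let $\chi_0$ be a cutoff on $\mathbb R^{2n}$ that equals one near zero, with support radius less than half the minimum ambient distance between two curves at equal times. On $[\tau,1-\tau]$, set $\sigma=0$ and

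$$k_t(x)=\sum_j\chi_0(x-\gamma_j(t))\;\dot\gamma_j(t)\cdot Jx .$$

At $\gamma_j(t)$ we have $\nabla k_t=-J\dot\gamma_j$, so $P_HJ\nabla k_t=\dot\gamma_j$. Every $\gamma_j$ is thus a trajectory of the drift. The three pieces vanish near their junctions, so they form one smooth field (12) with parameter $(\theta,\theta')$.

**Step 3: the reference law.** Let $\Omega=M\times\Theta\times\Theta$ and $X_t=\Phi^{(\theta,\theta')}_tx$. Varying $x$ and $\theta'$ shows that the endpoint map $(X_0,X_1):\Omega\to M\times M$ is a submersion. Consider the open set

$$\Omega_\epsilon=\Big\{\int_0^1\|V_t\|^2dt<d(X_0,X_1)^2+\epsilon/2\Big\}.$$

Given $(x_0,x_1)$, steer from $x_0$ to a suitable $\gamma_j$, follow it, and steer to $x_1$. The two steering phases have total energy at most $2\tau$. By (13) and (14), this trajectory lies in $\Omega_\epsilon$. So $\Omega_\epsilon$ maps onto $M\times M$.

Submersions are open maps and $M\times M$ is compact. Hence there is $0\le a_1\in C_c^\infty(\Omega_\epsilon)$ whose positivity set maps onto $M\times M$. For $\alpha>0$, put

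$$a=a_1+\alpha\chi(\theta)\chi(\theta').$$

Let $\kappa$ be the endpoint density of $a\,d\mu\,d\theta\,d\theta'$. It is smooth, with a positive lower bound independent of $\alpha$. Define

$$d\mathbb P=\frac{a}{\kappa(X_0,X_1)}\,d\mu\,d\theta\,d\theta'.$$

Then $(X_0,X_1)$ has law $\mu\otimes\mu$. Integration over fibers defines the conditional law at every endpoint pair. The conditional probability of $\Omega\setminus\Omega_\epsilon$ is $O(\alpha)$, uniformly in the pair. Speeds are bounded on $\Omega$, so (4) holds for small $\alpha$.

For a smooth positive coupling $\pi$, the training law has density $a\,(\pi/\kappa)(X_0,X_1)$. This density is smooth and compactly supported. It is positive for all $x$ whenever $\chi(\theta)\chi(\theta')>0$. Lemma 9 gives universality, and the case $\pi=1$ gives the marginal bounds required of a bridge. ∎

**Several conserved quantities.** The proof applies without change to a compact connected regular joint level of $H$ and further first integrals, provided its dimension is at least two. Replace $P_H$ by the projector $P$ onto that level. The field $R$ is still tangent and nowhere zero, and $PJ\nabla((H-E)b)=bR$ on the level.

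## C THE ROUND SHELL

### C.1 ROTATIONS FROM LINEAR HAMILTONIANS

The potential $c\cdot Jx$ gives the field $c-(c\cdot x)x$ on the unit sphere. Consider the linear system $\dot y=y_0c$, $\dot y_0=c\cdot y$ on the cone $\|y\|=y_0>0$, and denote its matrix by $B_c$. The ratio $x=y/y_0$ solves $\dot x=c-(c\cdot x)x$.

Fix orthonormal vectors $c_1,c_2$. Let $L$ be the rotation generator with $Lc_1=c_2$ and $Lc_2=-c_1$, vanishing on their orthogonal complement. Take $c(s)=\varkappa e^{\omega sL}c_1$. Then $B_{c(s)}=\varkappa e^{\omega sL}B_{c_1}e^{-\omega sL}$, so the fundamental solution is

$$e^{\omega sL}e^{sC},\qquad C=\varkappa B_{c_1}-\omega L .$$

Direct multiplication gives $C^3=-(\omega^2-\varkappa^2)C$. For $\varphi\ge0$, choose $\omega=2\pi+\varphi$ and $\varkappa^2=\omega^2-4\pi^2$. Then

$$e^{sC}=I+\frac{\sin2\pi s}{2\pi}\,C+\frac{1-\cos2\pi s}{4\pi^2}\,C^2 .$$

Thus $e^C=I$, and the time-one map is the rotation $e^{\varphi L}$. Formula (6) is the case $\varphi=\pi/2$, $c_1=\mathbf j$, $c_2=\mathbf i$. Exchanging $c_1$ and $c_2$ gives the inverse rotation.

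### C.2 PROOF OF THEOREM 4

The map $O$ fixes $1$ and $\mathbf k$, and sends $\mathbf j\mapsto\mathbf i$ and $\mathbf i\mapsto-\mathbf j$. It is an automorphism of the quaternions, so $O^{-1}(e^{\theta_2\mathbf i}Ox)=e^{\theta_2\mathbf j}x$. The composition (7) is therefore left multiplication by

$$g=e^{\theta_3\mathbf i}e^{\theta_2\mathbf j}e^{\theta_1\mathbf i},$$

which equals the right side of (5). So the curve ends at $x_1$.

For independent uniform endpoints, $g=X_1X_0^{-1}$ is independent of $X_0$. Choose the angles as a bounded Borel function of $g$, and let $\nu$ be their law. Under a smooth positive coupling $\pi$, the pair $(X_0,\theta)$ has density $\pi(x,gx)$ relative to $\mu\otimes\nu$. Lemma 9 applies, since it requires no regularity of $\nu$.

For general $n$, consider the block of oscillators $k,k+1$. Let $S$ be the half-turn in the $(p_k,p_{k+1})$ plane. Conjugation by $S$ reverses $J$ on this block and preserves it elsewhere. Thus $e^{\theta J/2}S^{-1}e^{-\theta J/2}S$ equals $e^{\theta J}$ on the block and the identity elsewhere. Use this map in place of $e^{\theta J}$ in (7), with $O$ acting on the block. A fixed sequence of stages then realizes left multiplication by any unit quaternion on that block.

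In the complex coordinates $q_k+(-1)^kip_k$, these multiplications form the standard $SU(2)$ on coordinates $k,k+1$. Givens elimination writes each $g\in SU(n)$ as a product of $n(n-1)/2$ such factors in a fixed order, with bounded Borel angles. Only the durations of the physical flows depend on $g$.

Draw $g$ from Haar measure, independently of a uniform $X_0$. Then $X_1=gX_0$ is uniform and independent of $X_0$, and Lemma 9 applies as before. To sample given the endpoints, choose $g_0,g_1\in SU(n)$ with first columns $x_0,x_1$, and set $g=g_1g'g_0^{-1}$ with $g'$ Haar in the stabilizer $SU(n-1)$. ∎

## D GENERIC REALIZABILITY

### D.1 REDUCTION TO TWO VECTOR FIELDS

By (8), $T_\rho=\rho T_1-J\nabla_\xi\rho$. This field is linear in $\rho$. It is divergence free, because $\int T_\rho f\,d\mu=0$ for every $f$. Hence

$$\operatorname{div}_M\big(\rho(J\nabla_\xi f+bR)\big)=\operatorname{div}_M(fT_\rho+\rho bR).\tag{15}$$

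Put $N=4n-2$ and $\operatorname{ad}_RZ=[R,Z]$. Suppose that, for every $t$ and $x$,

$$R,\ T_{\rho_t},\ \operatorname{ad}_RT_{\rho_t},\ \dots,\ \operatorname{ad}_R^{N-1}T_{\rho_t}\quad\text{span }T_xM.\tag{16}$$

We show that the path is then realizable. This is a time-dependent form of the nonholonomic Moser theorem (Khesin and Lee, 2009). We prove it by the algebraic method for underdetermined equations (Gromov, 1986).

Solve $-\Delta_Mg_t=\partial_t\rho_t$ with $g_t$ of mean zero. Write $\nabla_Mg_t$ as a combination of the fields (16), using the minimum-norm coefficients, which are smooth in $(t,x)$. Let $\mathcal D_Za=\operatorname{div}_M(aZ)$ be the Lie derivative on densities. It satisfies

$$\mathcal D_{[R,Z]}=\mathcal D_R\mathcal D_Z-\mathcal D_Z\mathcal D_R .$$

Repeated use of this identity gives smooth $f_t,c_t$ with $\Delta_Mg_t=\mathcal D_{T_{\rho_t}}f_t+\mathcal D_Rc_t$. Set $b_t=c_t/\rho_t$. By (15), the field $J\nabla_\xi f_t+b_tR$ generates the path, and by (2) it belongs to the class.

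### D.2 PROOF OF THEOREM 5

Let $\mathcal P$ be the space of polynomials of degree at most $N$. For $x\in M$, define the linear map

$$\Lambda_x(\rho)=\big(P_\xi\operatorname{ad}_R^kT_\rho(x)\big)_{k=0}^{N-1}\in\xi_x^N .$$

Its restriction to $\mathcal P$ is onto. To see this, take $c\in\xi_x$ and $0\le k<N$, and set

$$p(y)=\big(c\cdot(y-x)\big)\big(R(x)\cdot(y-x)\big)^k .$$

The field $T_p$ vanishes to order $k$ at $x$. So the components of $\Lambda_x(p)$ with index below $k$ vanish. Component $k$ is obtained by differentiating $-J\nabla_\xi p$ along $R$ exactly $k$ times, and equals $-k!\,\|R(x)\|^{2k}Jc$. This triangular structure proves surjectivity.

Condition (16) fails exactly when the $N$ components do not span $\xi_x$. Such tuples form finitely many rank strata, each of codimension at least $N-(2n-2)+1=2n+1$. By surjectivity, the triples $(t,x,p)$ for which $\Lambda_x(\rho_t+p)$ lies in a given stratum form a submanifold of the same codimension in $[0,1]\times M\times\mathcal P$.

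Since $[0,1]\times M$ has dimension $2n$, each such submanifold has dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is null. Thus $\rho_t+p$ satisfies (16) for almost every $p$, and it is positive for small $p$. Normalization only rescales $T_{\rho_t+p}$. Finally, (16) involves at most $N$ derivatives of the path, so it is open in $C^N$ by compactness. ∎
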